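\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{\Large\bfseries The Price of Tolerating Drift:\\
A Staircase of Detection Times inside the Blind Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor that must tolerate every drift of speed at most $v$ cannot see a
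fault of speed at most $2v$ when the drift is least favourable. Atarmla, who
identified this blind set, suggested that detection may recover when the
drift is random, to an extent governed by the distance to the tolerated
class. We determine how far it recovers for a ramp of slope $c$ added to a
random walk with steps in $[-v,v]$, observed in Gaussian noise of level
$\sigma\gg v$. First, the optimal detection time has order
$(\sigma/v)^{2/3}$ for $c>v$ and $\sigma/v$ for $c=v$. Below $v$ it climbs an
infinite staircase, $(\sigma/v)^4,(\sigma/v)^6,(\sigma/v)^8,\dots$, whose
steps are located by the orthogonal polynomials of the nuisance law. No bound
proved path by path can give an exponent above $2$. Second, at the countably
many speeds separating two steps, the time lies polynomially far from both;
there we bracket the exponent without determining it. Third, for uniform
steps and fixed large noise, the time is $\exp((v/c)^{1/2+o(1)})$ as
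$c\to0$. The main lower bound needs dependent priors, since the usual moment
matching by independent variables yields less than half of the exponent. We
construct a tolerated drift by two nested shuffles that preserve power sums
of the increments. It meets the faulted trajectory at the end of every block
and imitates its moments in between.
\end{abstract}

\section{Introduction}

Monitors are routinely required to ignore slow benign drift, and
self-calibrating thresholds such as adaptive conformal inference
\cite{gibbs} ignore it by construction. Atarmla \cite{atarmla} showed that
the online quantile tracker absorbs the class $\cD_v$ of drifts of speed at
most $v$, with $v$ proportional to its gain. That paper also drew the
consequence for any downstream rule obliged to treat $\cD_v$ as normal. Every
fault of speed at most $2v$ becomes a tolerated drift once a suitable
nuisance is added, and then no rule has power above its size. In general,
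power is bounded in terms of the Euclidean distance from the faulted
trajectory to $\cD_v$.

The nuisance in that argument is chosen to hide the fault. Suppose instead
that it is a centred random walk whose steps fill $[-v,v]$. A ramp of any
slope $c>0$ then breaks the speed limit at a positive fraction of times, and
its distance to $\cD_v$ grows without bound. Remark~5 of \cite{atarmla}
proposes to assess such cases by averaging the distance bound over the prior.
For each fixed $c/v$, that average stops constraining power after
$O((\sigma/v)^2)$ observations, where $\sigma$ is the noise level.

We find the true detection time $n^*$. There are explicit critical speeds
$1=c_1>c_2>\cdots\to0$ such that, as $\sigma/v\to\infty$ with $c/v$ fixed,
\begin{equation}\label{eq:stair}
n^*\;\asymp\;
\begin{cases}
(\sigma/v)^{2/3}, & c>v,\\
\sigma/v, & c=v,\\
(\sigma/v)^{2k}, & c_k<c/v<c_{k-1},\quad k=2,3,\dots
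\end{cases}
\end{equation}
The integer $k$ is the first order at which the moments of the faulted
increments are incompatible with the speed limit. The paper has four main
parts.

\begin{enumerate}[leftmargin=1.6em, itemsep=0.15em]
\item \textbf{Blindness up to a moment order.} If the first $k-1$ moments of
the increments are strictly compatible with the speed limit, every rule has
power at most $\alpha+C\sqrt n\,(v/\sigma)^k$ at size $\alpha$ and horizon
$n$ (Theorem~\ref{thm:blind}). No logarithm is lost.
\item \textbf{The staircase.} We locate the critical speeds
(Lemma~\ref{lem:critical}) and prove \eqref{eq:stair}
(Theorem~\ref{thm:stair}). One rule, which knows neither the slope nor the
prior, attains every step. At $c/v=c_k$, $k\ge2$, the exponent exceeds $2k$
and is at most $2k+1$.
\item \textbf{The limit of the distance bound.} No improvement of the
projection bound for individual paths can give more than the exponent $2$
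(Corollary~\ref{cor:distance}).
\item \textbf{Slow faults at fixed noise.} For uniform steps, $\log n^*$ is
of order $\sqrt{v/c}$ up to a logarithmic factor (Theorem~\ref{thm:slow}).
\end{enumerate}

The model is in Section~\ref{sec:setting}, the lower bound in
Section~\ref{sec:twins}, and its consequences and the matching rules in
Section~\ref{sec:stair}. Section~\ref{sec:num} evaluates an example.
Earlier work and open points are in Sections~\ref{sec:related}
and~\ref{sec:discussion}.

\section{Setting}\label{sec:setting}

We use the Gaussian model of \cite[Section~4]{atarmla}, with time starting
at zero. The observations are
\[
y_t=m_t+\xi_t,\qquad m_t=\mu_t+\theta_t,\qquad t=0,\dots,n,
\]
where $\mu$ is the nuisance, $\theta$ is the fault, and the $\xi_t$ are
i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of $m$, with $\sigma$ known.
From now on we take $v$ as the unit, so that $\sigma$ and $c$ stand for
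$\sigma/v$ and $c/v$, and we assume $\sigma\ge1$. The tolerated class is
\[
\cD=\{\mu:\ \mu_0=0,\ |\mu_t-\mu_{t-1}|\le1\text{ for all }t\}.
\]
Fix $0<\alpha<\beta<1$. A decision rule, possibly randomized, is
\emph{compliant} if it flags with probability at most $\alpha$ for every
$m\in\cD$.

The nuisance is $\mu_t=U_1+\dots+U_t$, where the $U_s$ are independent copies
of a variable $U$ with mean zero and support exactly $[-1,1]$. The fault is
$\theta_t=ct$ with $c>0$. The increments $X_t=m_t-m_{t-1}$ are thus copies of
$X=U+c$, whose law we call $\nu_c$. Power is averaged over noise and
nuisance. The \emph{detection time} $n^*$ is the least horizon at which some
compliant rule has power at least $\beta$. The rule may depend on $c$ and on
the law of $U$.

For a law $\rho$ on $[-2,2]^d$, let $P_\rho$ be the law of the observations
when the increments are a concatenation of independent blocks of law $\rho$.
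All lower bounds use the following form of Le Cam's argument. If $Q$ is the
law of the observations under a random mean path that leaves $\cD$ with
probability at most $\kappa$, then every compliant rule satisfies, for every
law $P$,
\begin{equation}\label{eq:lecam}
P(\text{flag})\le\alpha+\kappa+\TV(P,Q).
\end{equation}

Let $\Psi_k(x)$ list the monomials of degrees $1,\dots,k$ in $x\in\R^d$, and
let $\cM_{d,k}$ be the convex hull of $\Psi_k([-1,1]^d)$. This is a compact
convex set with nonempty interior. The \emph{depth} of one of its points is
the distance to its boundary. We call $\rho$ \emph{$k$-admissible} if
$\int\Psi_k\,d\rho\in\cM_{d,k}$, and \emph{strictly $k$-admissible} if this
point has positive depth. By separation, these conditions say that
$\int f\,d\rho\ge0$, respectively $\int f\,d\rho>0$, for every nonzero
polynomial $f$ of degree at most $k$ that is nonnegative on the cube
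$[-1,1]^d$. The letters $a,A,C$ denote positive constants that may change
from line to line.

\section{Twins, shuffles and hidden moments}\label{sec:twins}

The speed limit constrains increments, but the noise is added to levels.
Changing one increment shifts all later levels, and such shifts accumulate.
We therefore change the increments of a block without changing their sum.

For $k\ge1$, call two laws $\rho,\rho'$ on $[-2,2]^\ell$ \emph{$k$-twins} if
there are random vectors $B\sim\rho$, $B'\sim\rho'$ and $W$ such that
\[
\sum_iB_i=\sum_iB'_i\ \text{ is a function of }W,
\qquad
\E[\Psi_k(B)\mid W]=\E[\Psi_k(B')\mid W].
\]

\begin{lemma}[gluing]\label{lem:glue}
Let $\rho,\rho'$ be $k$-twins on $[-2,2]^\ell$ with $4\ell^3\le\sigma^2$. For
$\varepsilon\in(0,1]$ and
$\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\rho'$,
\[
\KL(P_\rho\,\|\,P_{\rho_\varepsilon})
\le4e^6\,\varepsilon\,n\,\big(4\ell^3/\sigma^2\big)^{k+1}.
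\]
\end{lemma}
\begin{proof}
We start with a standard estimate \cite{bnr,wuyang}. Let $Y,Y'$ be random
vectors of norm at most $R\le1$ with equal moments up to order $k$, and add a
standard Gaussian vector, of law $\Gamma$, to each. After subtracting the
common mean we may assume that $Y,Y'$ are centred, with norms at most $2R$.
The densities with respect to $\Gamma$ are
$L(y)=\E e^{\langle Y,y\rangle-|Y|^2/2}$ and the analogous $L'$. Jensen's
inequality gives $L'\ge e^{-2}$. The functions
$e^{\langle u,y\rangle-|u|^2/2}$ and $e^{\langle u',y\rangle-|u'|^2/2}$ have
inner product $e^{\langle u,u'\rangle}$ in $L^2(\Gamma)$. Hence the relative
entropy is at most
\begin{equation}\label{eq:gauss}
\int\frac{(L-L')^2}{L'}\,d\Gamma
\le e^2\sum_{i>k}\frac{|\E Y^{\otimes i}-\E Y'^{\otimes i}|^2}{i!}
\le4e^2\sum_{i>k}\frac{(2R)^{2i}}{i!}\le4e^6R^{2k+2}.
\end{equation}

Extend the horizon to the end of the last block. Give each block its variable
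$W$ and an independent coin of bias $\varepsilon$, which in the second model
decides whether $B'$ replaces $B$. These variables have the same law in both
models. Given all of them, the level at the start of each block is known and
is the same in both models, and the blocks of observations are independent.
Within a block, the vector of partial sums has norm at most $2\ell^{3/2}$. A
replaced block therefore contributes at most \eqref{eq:gauss} with
$R=2\ell^{3/2}/\sigma$, and the others contribute zero. Sum over the at most
$n$ blocks and use the joint convexity of relative entropy.
\end{proof}

\begin{lemma}[equal weights; cf.\ \cite{sz,bv}]\label{lem:weights}
There is $C_0=C_0(d,k)$ such that every $z\in\cM_{d,k}$ of depth at least
$C_0/N$ equals $N^{-1}\sum_{i=1}^N\Psi_k(x_i)$ for some
$x_1,\dots,x_N\in[-1,1]^d$. The points can be chosen as Borel functions
of~$z$.
\end{lemma}

A fixed-point proof is in Appendix~\ref{app}. The lemma lets us exchange a
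list of increments for a tolerated list with the same power sums. A random
permutation then turns equal power sums into equal mixed moments.

\begin{lemma}[shuffling]\label{lem:shuffle}
Let $x_1,\dots,x_N$ be i.i.d.\ with law $\rho$ on $[-2,2]^d$.
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=2.2em,itemsep=0.1em]
\item Let $x'_1,\dots,x'_N\in[-2,2]^d$ be Borel functions of this list with
$\sum_i\Psi_k(x'_i)=\sum_i\Psi_k(x_i)$. If $\tau$ is an independent uniform
permutation, the law of $(x'_{\tau(1)},\dots,x'_{\tau(N)})$ is a $k$-twin of
$\rho^{\otimes N}$.
\item If $\int\Psi_k\,d\rho\in\cM_{d,k}$ has depth at least $r$ and
$N\ge2C_0/r$, then $\rho^{\otimes N}$ has a $k$-twin with mass at most
$Ce^{-aNr^2}$ outside $[-1,1]^{dN}$. Here $a,C$ depend only on $d,k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonconstant monomials $g_1,\dots,g_p$ on $\R^d$, let $[g_1,\dots,g_p]$ be
the sum of $g_1(x_{i_1})\cdots g_p(x_{i_p})$ over distinct indices. Thus
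$[g]$ is a power sum, and
\[
[g_1,\dots,g_p]=[g_1,\dots,g_{p-1}]\,[g_p]
-\sum_{j<p}[g_1,\dots,g_jg_p,\dots,g_{p-1}].
\]
The permutation average of a nonconstant monomial in $(x_1,\dots,x_N)$ is a
multiple of such a bracket. Induction on $p$ gives the following fact.
\begin{quote}
$(*)$ The permutation average of a polynomial of degree at most $k$ is a
linear combination of products of power sums, each product having total
degree at most $k$.
\end{quote}
For (i), take $W=(x_1,\dots,x_N)$ and let $B,B'$ be the two shuffled lists.
Then $B\sim\rho^{\otimes N}$. The coordinate sums agree and are functions of
$W$, and the conditional moments agree by $(*)$.

For (ii), if $N^{-1}\sum_i\Psi_k(x_i)$ is within $r/2$ of its expectation,
choose $x'$ in the cube by Lemma~\ref{lem:weights}. Otherwise put $x'=x$.
Hoeffding's inequality bounds the probability of the second case.
\end{proof}

Used alone, part (ii) needs blocks that grow with $\sigma$, and
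Lemma~\ref{lem:glue} then loses a power of the block length. The next lemma
removes this loss. A preliminary shuffle on blocks of \emph{fixed} length
need not land in the cube, but it makes one more moment admissible.

\begin{lemma}[one more moment]\label{lem:raise}
Let $k\ge2$, and let $\nu$ be a strictly $(k-1)$-admissible law on $[-2,2]^d$
whose support has nonempty interior. For all large $b$, the law
$\nu^{\otimes b}$ has a $(k-1)$-twin that is strictly $k$-admissible as a law
on $\R^{db}$.
\end{lemma}
\begin{proof}
Write $\Psi_k=(\Psi_{k-1},\Lambda)$, where $\Lambda$ lists the monomials of
degree exactly $k$. For $x=(x_1,\dots,x_b)$ put
\[
Z(x)=\frac1b\sum_i\Psi_{k-1}(x_i),\qquad S(x)=\frac1b\sum_i\Lambda(x_i).
\]
The point $z_0=\int\Psi_{k-1}\,d\nu$ is interior to $\cM_{d,k-1}$, which is a
coordinate projection of $\cM_{d,k}$. The interior of a convex body projects
onto the interior of its image, so some $(z_0,s_0)$ is interior to
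$\cM_{d,k}$. By Lemma~\ref{lem:weights}, there is $r>0$ such that for all
large $b$,
\begin{equation}\label{eq:onto}
\{(z,s):|z-z_0|\le r,\ |s-s_0|\le r\}\subset(Z,S)\big([-1,1]^{db}\big).
\end{equation}

Draw $x\sim\nu^{\otimes b}$. If $|Z(x)-z_0|\le r$, replace $x$ by a point
$x'$ of the cube with $Z(x')=Z(x)$ and $S(x')=s_0$. Otherwise keep $x$. Then
shuffle. By Lemma~\ref{lem:shuffle}(i), the resulting law $\rho_b$ is a
$(k-1)$-twin of $\nu^{\otimes b}$. The law of $Z$ is unchanged, and
$s_b:=\int S\,d\rho_b\to s_0$ by the law of large numbers.

Suppose that $\rho_b$ fails to be strictly $k$-admissible for infinitely many
$b$. For these $b$ there is a nonzero polynomial $f_b$ of degree at most $k$,
nonnegative on the cube, with $\int f_b\,d\rho_b\le0$. Its permutation
average has the same properties: it is nonzero because $f_b$ is positive
somewhere on the cube. In $(*)$, a power sum of degree $k$ can only occur as
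the sole factor of a product. We may therefore assume
\[
f_b=g_b(Z)+\langle u_b,S-s_b\rangle
\]
for a vector $u_b$ and a polynomial $g_b$ of degree at most $k$. In
particular $\E g_b(Z)\le0$.

Take $b$ so large that $|s_b-s_0|<r$. Setting $s=s_b$ in \eqref{eq:onto}
shows that $g_b(z)\ge0$ for $|z-z_0|\le r$. Moreover $g_b\not\equiv0$.
Otherwise $\langle u_b,s-s_b\rangle\ge0$ for all $s$ near $s_b$, which forces
$u_b=0$ and $f_b=0$.

Let $\tilde g_b(w)$ be $g_b(z_0+w/\sqrt b)$ divided by the norm of its
coefficient vector. The number of variables and the bound on the degree do
not depend on $b$. So a subsequence converges to a nonzero polynomial $g$,
and $g\ge0$ everywhere because $\tilde g_b\ge0$ on $|w|\le r\sqrt b$. By the
central limit theorem for bounded summands, $\sqrt b\,(Z-z_0)$ converges with
all moments to a Gaussian vector $G$. Its covariance is nonsingular, since no
nonconstant polynomial is constant on the support of $\nu$. Hence
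\[
0\ge\E\tilde g_b\big(\sqrt b\,(Z-z_0)\big)\longrightarrow\E g(G)>0,
\]
a contradiction.
\end{proof}

\begin{theorem}[blindness up to a moment order]\label{thm:blind}
Let $k$ and $\nu$ be as in Lemma~\ref{lem:raise}. There are $C$ and
$\sigma_0$, depending only on $\nu$ and $k$, such that for
$\sigma\ge\sigma_0$, every horizon $n$ and every compliant rule,
\[
P_\nu(\mathrm{flag})\le\alpha+C\sqrt{n/\sigma^{2k}}.
\]
If $\nu$ is also $k$-admissible, then $\sigma^{2k}$ may be replaced by
$\sigma^{2k+\delta}$, where $\delta=1/(3k+4)$.
\end{theorem}
\begin{proof}
Put $\varepsilon=1$ for the first claim and $\varepsilon=\sigma^{-\delta}$
for the second, and let $u=n\varepsilon\sigma^{-2k}$. We must bound the power
by $\alpha+C\sqrt u$, so we may assume $u\le1$.

\emph{Short blocks.} Fix $b$ and a twin $\rho$ from Lemma~\ref{lem:raise},
and put $\rho_\varepsilon=(1-\varepsilon)\nu^{\otimes b}+\varepsilon\rho$.
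Since $b$ does not depend on $\sigma$, Lemma~\ref{lem:glue} at order $k-1$
gives $\KL(P_\nu\|P_{\rho_\varepsilon})\le Cu$.

Let $r>0$ be the depth of $\int\Psi_k\,d\rho$ in $\cM_{db,k}$. Then
$\int\Psi_k\,d\rho_\varepsilon$ lies in $\cM_{db,k}$ with depth at least
$\varepsilon r$. This is immediate for $\varepsilon=1$. In the second case,
some law on $[-1,1]^d$ has the moments of $\nu$ up to order $k$. Its $b$-fold
product shows that $\nu^{\otimes b}$ is $k$-admissible, and the claim follows
by convexity.

\emph{Long blocks.} Take $N=\lceil A\varepsilon^{-2}\log\sigma\rceil$. For
$A$ and $\sigma$ large, Lemma~\ref{lem:shuffle}(ii) provides a $k$-twin
$\rho'$ of $\rho_\varepsilon^{\otimes N}$ with mass at most $\sigma^{-2k-1}$
outside the cube. Its length $\ell=dbN$ satisfies
\[
(4\ell^3/\sigma^2)^{k+1}
\le C\varepsilon^{-6k-6}(\log\sigma)^{3k+3}\sigma^{-2k-2}
=o(\varepsilon\sigma^{-2k}),
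\]
because $(6k+7)\delta<2$. In particular $4\ell^3\le\sigma^2$, and
Lemma~\ref{lem:glue} at order $k$ gives
$\KL(P_{\rho_\varepsilon}\|P_{\rho'})\le Cu$.

Under $P_{\rho'}$ the mean path leaves $\cD$ with probability at most
$n\sigma^{-2k-1}\le u$. Pinsker's inequality, the triangle inequality and
\eqref{eq:lecam} bound the power by $\alpha+u+C\sqrt u$.
\end{proof}

\begin{remark}[reach]
Blocks of dimension $d>1$ allow faults with periodic speed and nuisances with
dependence inside each period. Sequential procedures are covered too: if the
probability of ever stopping is at most $\alpha$ on $\cD$, then stopping by
time $n$ is a compliant rule.
\end{remark}

\section{The detection staircase}\label{sec:stair}

We return to $d=1$. Let $\zeta_j$ be the largest zero of the orthogonal
polynomial of degree $j$ for the law of $U$. It has the classical extremal
description on the left below, which follows from Gauss quadrature
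\cite{szego}, and we define $\lambda_j$ on the right:
\[
\zeta_j=\max_{p\ne0,\ \deg p<j}\frac{\E[Up(U)^2]}{\E[p(U)^2]},
\qquad
\lambda_j(c)=\max_{p\ne0,\ \deg p<j}\frac{\E[(U+c)^2p(U)^2]}{\E[p(U)^2]}.
\]

\begin{lemma}[critical speeds]\label{lem:critical}
Put $c_{2j-1}=1-\zeta_j$, and let $c_{2j}$ be the unique solution of
$\lambda_j(c)=1$ in $(0,1)$. Then $1=c_1>c_2>\cdots\to0$. For $0\le c\le1$,
the law $\nu_c$ is strictly $k$-admissible if $c<c_k$, is $k$-admissible if
$c=c_k$, and is not $k$-admissible if $c>c_k$. At $c=c_k$ there is a
polynomial $f$ of degree at most $k$, nonnegative on $[-1,1]$, with
\begin{equation}\label{eq:touch}
\E f(X)=0,\qquad\E[Uf(X)]<0.
\end{equation}
\end{lemma}
\begin{proof}
By the Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{szego}, the polynomials
of degree at most $k$ that are nonnegative on $[-1,1]$ are
\begin{align*}
&(1-x)p^2+(1+x)q^2,&&\deg p,\deg q<j,&&\text{if }k=2j-1,\\
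&(1-x^2)p^2+q^2,&&\deg p<j,\ \deg q\le j,&&\text{if }k=2j.
\end{align*}
The second term has positive mean unless $q=0$, since $X\ge-1$ and $X$ has
infinite support. Let $w$ be the factor $1-x$ or $1-x^2$ in the first term.
Admissibility is then decided by the sign of the minimum of $\E[w(X)p(X)^2]$
subject to $\E p(X)^2=1$. This minimum is $1-c-\zeta_j$ for odd $k$ and
$1-\lambda_j(c)$ for even $k$.

The function $\lambda_j$ is convex, with $\lambda_j(0)<1$ and
$\lambda_j(1)\ge1+\E U^2>1$. So it crosses $1$ exactly once in $(0,1)$, which
proves the three cases. Also $\zeta_1=\E U=0$ and $0\le\zeta_j<1$. The choice
$p(u)=(1+u)^{j-1}$ shows that $\zeta_j\to1$.

At $c=c_k$, take $f=wp^2$ for a minimizing $p$. Then $\E f(X)=0$, and
\[
\E[Uf(X)]=-\E[(1-X)w(X)p(X)^2]<0,
\]
because $(1-x)w(x)\ge0$ for all $x\ge-1$. Finally, $(1+x)f$ is nonnegative on
$[-1,1]$, has degree at most $k+1$, and has mean $\E[Uf(X)]<0$. Thus
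$c_{k+1}<c_k$.
\end{proof}

The matching rule estimates moments of the increments and asks whether a
tolerated drift could have them. With $G$ standard normal, define
\[
H_i(x)=\E\big(x+\sqrt{-2}\,\sigma G\big)^i,\qquad
\widehat M_i=\frac1n\sum_{t=1}^nH_i(y_t-y_{t-1}),\qquad
V_i=3(16\,i\,\sigma^2)^i.
\]
The $H_i$ are rescaled Hermite polynomials. The \emph{moment rule} flags
unless some law on $[-1,1]$ has, for every $i\ge1$, its $i$th moment within
$\sqrt{2^iV_i/(\alpha n)}$ of $\widehat M_i$.

\begin{proposition}[the moment rule]\label{prop:rule}
The moment rule is compliant. Suppose that $c\le1$ and that
$f=\sum_{i=0}^kf_ix^i$ is nonnegative on $[-1,1]$ with $\E f(X)=-\gamma<0$.
Then the rule has power at least $\beta$ whenever
\[
n\ge C_{\alpha,\beta}\,2^kV_k\Big(\sum_i|f_i|\Big)^2\gamma^{-2}.
\]
\end{proposition}
\begin{proof}
Let $G'$ be an independent copy of $G$, and put
$\omega=\sqrt2\,\sigma(G'+\sqrt{-1}\,G)$. Its law is invariant under
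rotations, so $\E H_i(x+\sqrt2\sigma G')=\E(x+\omega)^i=x^i$. Since
$\E|\omega|^{2i}=(4\sigma^2)^i\,i!$, for $|x|\le2$ we have
\[
\E H_i(x+\sqrt2\sigma G')^2\le\E|x+\omega|^{2i}
\le(2+2\sigma\sqrt i)^{2i}\le V_i/3.
\]
The summands of $\widehat M_i$ are $1$-dependent, both for a fixed path and
under $P_{\nu_c}$. Hence $\operatorname{Var}\widehat M_i\le V_i/n$ for
$m\in\cD$ and under $P_{\nu_c}$.

For $m\in\cD$, the means of the $\widehat M_i$ are the moments of the
empirical law of the increments, which lives on $[-1,1]$. By Chebyshev's
inequality the rule flags with probability at most
$\sum_{i\ge1}\alpha2^{-i}=\alpha$.

Under $P_{\nu_c}$, the statistic $f_0+\sum_{i\ge1}f_i\widehat M_i$ has mean
$-\gamma$ and standard deviation at most $\sum_i|f_i|\sqrt{V_k/n}$. When the
rule does not flag, it is at least $-\sum_i|f_i|\sqrt{2^kV_k/(\alpha n)}$.
Chebyshev's inequality finishes the proof.
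\end{proof}

\begin{theorem}[staircase]\label{thm:stair}
Fix $c>0$ and let $\sigma\to\infty$. With constants depending only on
$\alpha$, $\beta$, $c$ and the law of $U$:
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=2.4em,itemsep=0.1em]
\item if $c>1$, then $n^*\asymp\sigma^{2/3}$;
\item if $c=1$, then $n^*\asymp\sigma$;
\item if $c_k<c<c_{k-1}$ with $k\ge2$, then $n^*\asymp\sigma^{2k}$, and the
moment rule attains this order;
\item if $c=c_k$ with $k\ge2$, then
$\sigma^{2k+1/(3k+4)}\lesssim n^*\lesssim\sigma^{2k+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (iii), Lemma~\ref{lem:critical} shows that $\nu_c$ is strictly
$(k-1)$-admissible and not $k$-admissible. Theorem~\ref{thm:blind} gives the
lower bound and Proposition~\ref{prop:rule} the upper bound. In (iv), $\nu_c$
is strictly $(k-1)$-admissible and $k$-admissible, so the second part of
Theorem~\ref{thm:blind} gives the lower bound.

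For the lower bounds in (i) and (ii), apply \eqref{eq:lecam} with a fixed
path $m'\in\cD$. The total variation distance is at most
$\E|m-m'|/\sigma$. For $m'=0$ this is at most $(1+c)n^{3/2}/\sigma$. For
$c=1$ and $m'_t=t$ it is at most $n/\sigma$. The upper bounds in (i), (ii)
and (iv) are proved in Appendix~\ref{app}.
\end{proof}

At $c=c_k$ the first incompatible moment has order $k+1$, so one might expect
the exponent $2k+2$. Part (iv) does better by selecting the stretches in
which the nuisance happens to move in the direction of the fault.

\begin{remark}[why the prior must be dependent]\label{rem:iid}
In case (iii), let $\nu'$ be any fixed law on $[-1,1]$. Then $P_{\nu_c}$ and
$P_{\nu'}$ can be distinguished with $O(\sigma^{k-1})$ observations
(Appendix~\ref{app}). A comparison with i.i.d.\ tolerated increments
therefore gives at most the exponent $k-1$, against the true $2k$.
\end{remark}

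\begin{corollary}[distance does not decide]\label{cor:distance}
Let $k\ge2$ and $0<c<c_{k-1}$, and let $\sigma\to\infty$ with
$\sigma^2\ll n\ll\sigma^{2k}$. Every compliant rule has power at most
$\alpha+o(1)$. Yet any bound on the power at a fixed path $m$ that is valid
for all compliant rules has prior average at least $1-o(1)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:blind}. For the second, let $\Pi m$ be
the projection of $m$ on the convex set $\cD$, and put $\Delta=m-\Pi m$. For
$\Delta\ne0$, the classical linear test \cite{gjn} flags when
$\langle y-\Pi m,\Delta\rangle>z_\alpha\sigma|\Delta|$, where
$z_\alpha=\Phi^{-1}(1-\alpha)$. It is compliant because
$\langle\mu-\Pi m,\Delta\rangle\le0$ for $\mu\in\cD$. Its power at $m$ is
$\Phi(|\Delta|/\sigma-z_\alpha)$. Since $\Delta_t-\Delta_{t-1}\ge X_t-1$,
\begin{equation}\label{eq:dist}
|\Delta|^2\ge\tfrac14\sum_{t=1}^n(X_t-1)_+^2 .
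\end{equation}
The summands have positive mean, so $|\Delta|/\sigma\to\infty$ in
probability.
\end{proof}

The constants in Theorem~\ref{thm:stair} depend on the slope. For uniform
steps, a different argument gives bounds that hold simultaneously in $c$ and
$\sigma$, at the cost of a constant factor in the exponent.

\begin{theorem}[slow faults]\label{thm:slow}
Let $U$ be uniform on $[-1,1]$. There is an absolute constant $C$ such that,
for $j\ge1$ and $0<c\le c_{2j-1}$, every compliant rule has power at most
\begin{equation}\label{eq:slow}
\alpha+n\min\Big\{\Big(\frac C\sigma\Big)^{j},\
\frac{2(1+2j/\sigma)^{2j}}{(2j)!}\Big\}.
\end{equation}
Moreover there are $a,A>0$, depending only on $\alpha,\beta$, such that for
all $\sigma\ge A$ and $0<c\le1/8$,
\[
\frac{a}{\sqrt c}\,\log\sigma\;\le\;\log n^*\;\le\;
\frac{A}{\sqrt c}\,\log\frac\sigma c .
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:slow} is proved in Appendix~\ref{app}. Here $\zeta_j$ is
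the largest Legendre zero. Bruns' inequality \cite[Theorem~6.21.2]{szego}
states that $\pi/(2j+1)<\arccos\zeta_j<2\pi/(2j+1)$. Hence
\[
\frac{2}{(2j+1)^2}\le c_{2j-1}\le\frac{2\pi^2}{(2j+1)^2}.
\]
Taking $j=\lfloor(\sqrt{2/c}-1)/2\rfloor\ge1$ in \eqref{eq:slow} gives
$n^*\ge(\beta-\alpha)(\sigma/C)^j$, and so the lower bound.

For the upper bound take $j=\lceil\pi/\sqrt c\,\rceil$, so that
$c_{2j-1}\le c/2$. The normalized minimizer $p$ in the proof of
Lemma~\ref{lem:critical} gives $f=(1-x)p^2$ with $\E f(X)\le-c/2$. This $p$ is
a combination, with a unit coefficient vector, of the first $j$ orthonormal
Legendre polynomials in $x-c$. Their three-term recurrence shows that
$\sum_i|f_i|\le C^j$. Proposition~\ref{prop:rule} yields
$n^*\le C_{\alpha,\beta}\,c^{-2}(Cj\sigma^2)^{2j}$.
\end{proof}

\section{Numerical values}\label{sec:num}

The values below are evaluations of the formulas above for uniform $U$. No
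simulation is involved.

\textbf{The first steps.} The odd critical speeds in Table~\ref{tab} come
from the Legendre zeros. The speed $c_2$ solves $c^2+\frac13=1$. In the basis
$1,\sqrt3\,U$, the equation $\lambda_2(c)=1$ gives
$(\frac23-c^2)(\frac25-c^2)=\frac43c^2$, whose smaller positive root is
$c_4$. A ramp at half the tolerated speed thus needs order $\sigma^6$
observations, and one at a quarter of it needs order $\sigma^{10}$.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
$k$ & 2 & 3 & 4 & 5\\
\midrule
$c_k$ & $\sqrt{2/3}$ & $1-1/\sqrt3$ &
$\big(6/5-\sqrt{88/75}\big)^{1/2}$ & $1-\sqrt{3/5}$\\
range of $c$ & $(0.816,\,1)$ & $(0.423,\,0.816)$ & $(0.342,\,0.423)$ &
$(0.225,\,0.342)$\\
order of $n^*$ & $\sigma^4$ & $\sigma^6$ & $\sigma^8$ & $\sigma^{10}$\\
\bottomrule
\end{tabular}
\caption{The staircase for uniform nuisance steps, in units of the tolerated
speed.}
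\label{tab}
\end{table}

\textbf{A slow fault.} The tracker of \cite{atarmla}, with gain $0.05$, unit
noise and alarm-rate resolution $0.02$, tolerates the speed $10^{-3}$. In our
units $\sigma=1000$. Take $c=0.01$. The right side of \eqref{eq:dist} has
mean $nc^3/24$, so at $n=10^{15}$ the distance to $\cD$ exceeds $6\sigma$
with high probability. The projection bound then permits power above $0.99$.
But $\zeta_{16}=0.9894\ldots$, so \eqref{eq:slow} applies with $j=16$ and
bounds the power by $\alpha+3\cdot10^{-35}n$. At $n=10^{33}$ it is still at
most $\alpha+0.03$.

\section{Related work}\label{sec:related}

\textbf{Blind sets and self-calibration.} The model, the speed class, the
worst-case frontier and the projection bound are those of \cite{atarmla},
whose Remark~5 raises the average-case question. The window of order $1/c$ in
its Corollary~1 concerns a detector calibrated on a drift-free stream, and
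does not conflict with our bounds. Later work gives lower bounds on what a
coverage constraint costs the online predictor itself \cite{gui,liu}, and
studies how adaptation erases the evidence available to a drift detector
\cite{minato}. Our bounds concern all rules that see the raw observations and
tolerate the speed class.

\textbf{Testing convex and imprecise hypotheses.} Priors with matching
moments and unbiased Hermite estimators are established tools
\cite{lns,cailow}. The closest antecedent is the work of Juditsky and
Nemirovski \cite{jn} on testing positivity, monotonicity and convexity. See
also \cite{bcg} for the orthant and \cite{kania} for norm balls. These papers
already show that a signal far from a convex null set can be hard to detect.
The inverse-square relation between the number of matched moments and the
overshoot past an endpoint also appears in \cite{jn,bcg}. They study minimax
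separation, where the author of the lower bound chooses both priors and can
take independent coordinates along orthogonal directions. Here the
alternative is a given random walk, and its independent increments act along
nearly parallel directions. Remark~\ref{rem:iid} shows that this changes what
product priors can prove. We are not aware of an earlier version of
Lemma~\ref{lem:raise} or of the staircase.

\textbf{Moments at high noise.} For independent samples, the principle that a
first discrepancy of order $k$ costs $\sigma^{2k}$ observations is known from
multi-reference alignment \cite{bnr} and Gaussian mixtures \cite{wuyang}.
Estimate \eqref{eq:gauss} belongs to that literature, and our moment rule is
a testing version of the denoised method of moments of \cite{wuyang}. That a
random group action reveals only invariant polynomials, such as power sums,
is the basis of orbit recovery \cite{orbit}. The proof of \eqref{eq:slow}
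combines Lindeberg's replacement method with matching moments, as is done in
property testing \cite{cdst}.

\textbf{Equal-weight quadrature.} Lists with equal power sums go back to
Prouhet and to Chebyshev's quadrature problem. Seymour and Zaslavsky
\cite{sz} proved a general existence theorem, and Brouwer's theorem was used
to construct designs in \cite{bv}. Lemma~\ref{lem:weights} is a result of
this kind, and we claim no novelty for it.

\section{Discussion}\label{sec:discussion}

\textbf{What averaging recovers.} Under a random-walk nuisance every ramp is
eventually detectable, including those in the worst-case blind set. The order
of the detection time does not change at twice the tolerated speed. It
changes at the tolerated speed itself, where the exponent passes from $2/3$
through $1$ to $4$, and it then increases without bound as the fault slows.

\textbf{Design consequences.} The cost comes from requiring size $\alpha$ on
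every tolerated path. If size were required only on average over the same
prior, the contrast \eqref{eq:contrast} with threshold $c\sqrt\ell/2$ would
detect any fixed slope in $O(\sigma^{2/3})$ observations, by Chebyshev's
inequality. When uniform size is required, the useful design quantity is the
first incompatible moment order. A sensitivity estimate based on distance can
be wrong by an arbitrarily large power of the noise level.

\textbf{Limitations.} At the speeds $c_k$, $k\ge2$, our two exponents do not
meet. The two sides of Theorem~\ref{thm:slow} have the same order only when
$\log(1/c)=O(\log\sigma)$. The constants in Theorem~\ref{thm:blind} come from
a compactness argument and are not explicit. The noise is Gaussian with known
variance, and the increments are independent from block to block.

\textbf{Outlook.} We conjecture that $n^*\asymp\sigma^{2k+1}$ at $c=c_k$ for
$k\ge2$, so that every integer from $4$ on occurs as an exponent. It is also
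open whether the first incompatible moment decides the detection time for
general mixing increments, where shuffling is not available.

\appendix
\section{Deferred arguments}\label{app}

\textbf{Equal weights.} We prove Lemma~\ref{lem:weights}. Let $D$ be the
dimension of $\cM_{d,k}$ and $r$ the depth of $z$. A regular simplex
inscribed in the ball of radius $r$ about $z$ contains the closed concentric
ball $\mathcal B$ of radius $r/D$. Apply Carath\'eodory's theorem to each
vertex. We obtain points $q_1,\dots,q_J$ of the cube, with $J\le(D+1)^2$, and
probability weights $p_j(w)$, affine in $w\in\mathcal B$, such that
$\sum_jp_j(w)\Psi_k(q_j)=w$.

Consider the step function on $[0,1]$ that takes the values $q_1,\dots,q_J$
on consecutive intervals of lengths $p_1(w),\dots,p_J(w)$. Let $x_i(w)$ be
its average over the cell $[(i-1)/N,i/N]$. This point lies in the cube and
depends continuously on $w$. The step function is constant on the interior of
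all but at most $J$ cells. So $F(w)=N^{-1}\sum_i\Psi_k(x_i(w))$ satisfies
\[
|F(w)-w|\le2J\sqrt D/N\le r/D
\]
when $r\ge C_0/N$ with $C_0=2(D+1)^2D^{3/2}$. The map $w\mapsto z+w-F(w)$
therefore sends $\mathcal B$ into itself. At a Brouwer fixed point, $F(w)=z$.
For each $z$ the solutions $(x_1,\dots,x_N)$ form a fibre of a continuous map
on a compact cube, and the lexicographically least one is a Borel function
of $z$.

\medskip
\textbf{Block contrasts.} On the block of times $1,\dots,2\ell$, define
\begin{equation}\label{eq:contrast}
T=\ell^{-3/2}\sum_{t=1}^{\ell}(y_{t+\ell}-y_t)
=\sum_{s=1}^{2\ell}a_sX_s+\frac{\sqrt2\,\sigma}{\ell}\,G,
\end{equation}
where $G$ is standard normal and independent of the path, and
$a_s=\ell^{-3/2}\min(s-1,2\ell-s+1)$. These weights satisfy
\[
0\le a_s\le\ell^{-1/2},\qquad\sum_sa_s=\sqrt\ell,\qquad
\sum_sa_s^2=\frac23+\frac1{3\ell^2}\le1 .
\]
The same statistic is defined on each later block of length $2\ell$. For
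$m\in\cD$, the variable $T-\sqrt\ell$ is Gaussian with mean at most zero. So
the test $T-\sqrt\ell>z_{\alpha'}\sqrt2\,\sigma/\ell$ has size at most
$\alpha'$ on $\cD$.

If $c>1$, then under the fault $T-\sqrt\ell$ has mean $(c-1)\sqrt\ell$ and
variance at most $1+2\sigma^2/\ell^2$. One block with $\alpha'=\alpha$ and
$\ell=\lceil A\sigma^{2/3}\rceil$ gives power at least $\beta$ for large $A$.
This proves the upper bound in Theorem~\ref{thm:stair}(i).

If $c=1$, choose $R$ with $(2/3)^R\le1-\beta$, and test $R$ blocks with
$\alpha'=\alpha/R$ and $\ell=\lceil A\sigma\rceil$. By Lindeberg's central
limit theorem, $T-\sqrt\ell$ tends to a centred normal variable of variance
at least $\frac23\E U^2$. The threshold tends to $z_{\alpha'}\sqrt2/A$. For
large $A$ and $\sigma$, the blocks flag independently, each with probability
at least $1/3$. This proves the upper bound in (ii).

\medskip
\textbf{The rule at a critical speed.} Let $c=c_k$ with $k\ge2$, and take $f$
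as in \eqref{eq:touch}. Generate an independent copy $\xi'$ of the noise and
put $y^\pm=y\pm\xi'$. These are two observations of $m$ with independent
noises of variance $2\sigma^2$.

Use $R$ blocks of length $2\ell$, with $\ell=\lceil\sigma\rceil$. On block
$i$, let $T_i$ be the contrast computed from $y^+$, and put
\[
w_i=(1+T_i-c\sqrt\ell)^2,\qquad F_i=\sum_{s\in\text{block }i}f(X_s).
\]
Let $\widehat F_i$ be the unbiased estimator of $F_i$ obtained from the
differences of $y^-$ and the Hermite polynomials of
Proposition~\ref{prop:rule}, with $\sqrt2\sigma$ in place of $\sigma$. Put
$S=\sum_iw_i\widehat F_i$. Given $y^+$ and any path with increments in
$[-2,2]$, the statistic $S$ has mean $\sum_iw_iF_i$. By $1$-dependence its
conditional variance is at most
\[
V:=C_f\,\sigma^{2k}\ell\sum_iw_i^2 .
\]
Flag when $S<-\sqrt{V/\alpha}$. For $m\in\cD$ every $F_i$ is nonnegative, so
this rule is compliant by Chebyshev's inequality.

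Under the fault the pairs $(w_i,F_i)$ are i.i.d. The variable
$T_i-c\sqrt\ell$ is $\sum_sa_sU_s$ plus an independent centred Gaussian of
variance at most $4$. Its moments are thus bounded uniformly in $\ell$.
Expanding the square and using \eqref{eq:touch},
\[
\E[w_iF_i]=2\sqrt\ell\;\E[Uf(X)]+\E[U^2f(X)]\sum_sa_s^2\le-a\sqrt\ell
\]
for large $\ell$. Since $F_i$ is a sum of independent centred bounded terms,
$\E[w_i^2F_i^2]\le(\E w_i^4\,\E F_i^4)^{1/2}\le C\ell$. Consequently
\[
\E S\le-aR\sqrt\ell,\qquad
\operatorname{Var}S+\E V\le C\sigma^{2k}\ell R .
\]
By the inequalities of Chebyshev and Markov, the power is at least $\beta$
for $R=\lceil A\sigma^{2k}\rceil$ with $A$ large. The horizon is
$2\ell R=O(\sigma^{2k+1})$, as claimed in Theorem~\ref{thm:stair}(iv).

\medskip
\textbf{Independent tolerated increments.} We justify Remark~\ref{rem:iid}.
Since $\nu_c$ is not $k$-admissible, the moments of $\nu_c$ and $\nu'$ first
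differ at some order $i\le k$. Take $\ell=\lceil\sigma\rceil$ and
$Z=T-c\sqrt\ell$. If $i=1$, the two means of $Z$ differ by order $\sqrt\ell$
and the variances are bounded, so one block suffices. If $i\ge2$, then $Z$
has bounded moments under both laws. Its cumulants of order below $i$ agree,
and those of order $i$ differ by a nonzero constant times
$\sum_sa_s^i\asymp\ell^{1-i/2}$. The two values of $\E Z^i$ differ by the
same amount. Averaging $Z^i$ over $O(\ell^{i-2})$ blocks separates the laws
and uses $O(\sigma^{i-1})$ observations.

\medskip
\textbf{Replacement of uniform steps.} We prove \eqref{eq:slow}. Put $K=2j$,
and let $U'$ follow the $j$-point Gauss--Legendre law. It has the same
moments as $U$ up to order $K-1$, and $|U'+c|\le\zeta_j+c\le1$. Replacing all
the $U_t$ by copies of $U'$ therefore gives a path in $\cD$. We replace them
one at a time, from left to right. By \eqref{eq:lecam}, it suffices to bound
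the total variation cost of one replacement by the minimum in
\eqref{eq:slow}.

Let $h_t\in\R^{n+1}$ be the unit step starting at time $t$. Continue the
sequence $(U_s)$ beyond the horizon, with $h_s=0$ for $s>n$. Then
$m=\sum_sX_sh_s$ and $|h_t-h_s|\le\sqrt{|t-s|}$. At the $t$th replacement,
fix an event for the observations, and let $g(u)$ be its probability when
$U_t$ is set to $u$. By Taylor's theorem, the replacement changes this
probability by at most $2\|g^{(K)}\|_\infty/K!$.

The steps after $t$ are still uniform. Divide the next $Kr$ of them into $K$
groups $I_1,\dots,I_K$ of size $r$. Write the noise as a sum of $K$
independent Gaussian vectors $G_i$, each with coordinate variance
$\sigma^2/K$. Let $p_i$ be the density of $Y_i=\sum_{s\in I_i}U_sh_s+G_i$.
The law of the observations is $p_1*\dots*p_K$, convolved with another
probability law and translated by $uh_t$. Placing one derivative on each
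factor gives
\[
\|g^{(K)}\|_\infty\le\prod_{i=1}^K\|\partial_{h_t}p_i\|_1,
\qquad
\|\partial_{h_t}p_i\|_1=\sup_F|\E\,\partial_{h_t}F(Y_i)|,
\]
where $F$ ranges over smooth compactly supported functions with $|F|\le1$.

Let $(b_s)_{s\in I_i}$ be probability weights depending on
$(U_s)_{s\in I_i}$, and write $h_t=\sum_sb_sh_s+h$. Then $|h|\le\sqrt{Kr}$.
Gaussian integration by parts, given the $U_s$, bounds the contribution of
$h$ by $K\sqrt r/\sigma$. For the remaining terms, note that
$\partial_{h_s}F(Y_i)$ is the derivative of $F(Y_i)$ with respect to $U_s$.

If $r=1$, integrating in $U_s$ bounds the remaining term by $1$. Thus
$\|\partial_{h_t}p_i\|_1\le1+K/\sigma$, which gives the second bound in
\eqref{eq:slow}.

For the first bound take $r=\lceil4\sigma\rceil$, and put
$Q=\sum_{s\in I_i}(1-U_s^2)$ and $b_s=(1-U_s^2)/Q$. The arithmetic--geometric
mean inequality and Jensen's inequality give, since $r\ge4$,
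\[
\E(r/Q)^2\le\big(\E(1-U^2)^{-2/r}\big)^r
\le\big(\E(1-U^2)^{-1/2}\big)^4=(\pi/2)^4 .
\]
The weight $b_s$ vanishes at $U_s=\pm1$. Integrating by parts in each $U_s$
and applying Cauchy--Schwarz,
\[
\Big|\E\sum_sb_s\,\partial_{h_s}F(Y_i)\Big|
\le\E\Big|\sum_s\frac{\partial b_s}{\partial U_s}\Big|
\le\E\,\frac{2|\sum_sU_s|+2}{Q}\le\frac C{\sqrt r}.
\]
Hence $\|\partial_{h_t}p_i\|_1\le CK/\sqrt\sigma$. As $K!\ge(K/e)^K$, one
replacement costs at most $2(eC/\sqrt\sigma)^K$. This is at most
$(C'/\sigma)^j$ with $C'=2e^2C^2$.

\begin{thebibliography}{99}\small

\bibitem{atarmla} A.-R. Atarmla. The price of self-calibration: exact
evidence budgets and manufactured blind sets in adaptive monitoring.
arXiv:2609.23254, 2026.

\bibitem{orbit} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed,
A. Perry and A. S. Wein. Estimation under group actions: recovering orbits
from invariants. \emph{Appl. Comput. Harmon. Anal.} 66, 2023.

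\bibitem{bnr} A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of
estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 2019.

\bibitem{bcg} G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean
separation rates for testing convex hypotheses in $\R^d$.
\emph{Electron. J. Stat.} 12, 2018.

\bibitem{bv} A. Bondarenko and M. Viazovska. Spherical designs via Brouwer
fixed point theorem. \emph{SIAM J. Discrete Math.} 24, 2010.

\bibitem{cailow} T. T. Cai and M. G. Low. Testing composite hypotheses,
Hermite polynomials and optimal estimation of a nonsmooth functional.
\emph{Ann. Statist.} 39, 2011.

\bibitem{cdst} X. Chen, A. De, R. A. Servedio and L.-Y. Tan. Boolean function
monotonicity testing requires (almost) $n^{1/2}$ non-adaptive queries.
\emph{STOC}, 2015.

\bibitem{gibbs} I. Gibbs and E. Cand\`es. Adaptive conformal inference under
distribution shift. \emph{NeurIPS}, 2021.

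\bibitem{gjn} A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis
testing by convex optimization. \emph{Electron. J. Stat.} 9, 2015.

\bibitem{gui} Y. Gui, R. F. Barber and C. Ma. The cost of enforcing long-run
coverage: a phase transition in online conformal prediction.
arXiv:2611.21542, 2026.

\bibitem{jn} A. Juditsky and A. Nemirovski. On nonparametric tests of
positivity/monotonicity/convexity. \emph{Ann. Statist.} 30, 2002.

\bibitem{kania} L. Kania, T. Manole, L. Wasserman and S. Balakrishnan.
Testing imprecise hypotheses. arXiv:2510.20717, 2025.

\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the
$L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}
113, 1999.

\bibitem{liu} M. Liu. The price of hard coverage constraints in online
conformal prediction. arXiv:2611.22646, 2026.

\bibitem{minato} R. Minato, F. Popineau, A. Rimmel and B.-L. Doan. The blind
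spot paradox: when adaptive classifiers defeat drift detectors.
arXiv:2610.05853, 2026.

\bibitem{sz} P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization
of mean values and spherical designs. \emph{Adv. Math.} 52, 1984.

\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\bibitem{wuyang} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures
via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\end{thebibliography}

\end{document}
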